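\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\opt}{\psi_{\rm opt}}
\newcommand{\lin}{\lambda^{\rm in}}
\newcommand{\lout}{\lambda^{\rm out}}

\title{Explicit Regularization through Duality\\ in a Nearly Optimal Number of Passes for Every Multiplier Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the interpolator that minimizes a strongly convex regularizer under $n$ convex constraints, each accessed through projections. Raj and Bach showed that accelerated dual coordinate ascent reaches accuracy $\varepsilon$ in Bregman divergence at a rate corresponding to $\|a\|_2/\sqrt\varepsilon$ passes over the data, where $a_1\geqslant\dots\geqslant a_n$ are the normalized sizes of the optimal multipliers. We show that the largest multipliers can be removed from this count. Let $s$ be the smallest positive integer with $\sum_{j>s}a_j^2\leqslant s^2\varepsilon$. For any mirror map, and without knowing $a$, our algorithm needs $O\big(ns\log n+\sqrt{ns\log n}\,\|a\|_1/\sqrt\varepsilon\big)$ projections in expectation. For every sequence $a$, we prove a lower bound of order $ns+\sqrt n\sum_{j\geqslant2}a_j/\sqrt\varepsilon$ for randomized algorithms. For large $n$, the optimal number of passes is therefore $s$, up to a factor $\log n$. It stays bounded when few constraints are active, whereas the best worst-case rate grows as $\varepsilon^{-1/3}$. We apply the result to $\ell_p$-perceptrons.
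\end{abstract}

\section{Introduction}

An over-parameterized model can fit its training data in many ways, and its predictions depend on which fit is selected. \citet{raj2020} proposed to make the selection explicit, by solving
\begin{equation}\label{eq:primal}
\min_{\theta\in\R^d}\psi(\theta)\ \mbox{ such that }\ x_i^\top\theta\in\Y_i\ \mbox{ for all } i\in\{1,\dots,n\},
\end{equation}
where $\psi$ is strongly convex and $\Y_i$ is the set of predictions with minimal loss on observation $i$. Their main guarantee concerns accelerated randomized coordinate ascent on the dual. After $t$ projections, it bounds the expected Bregman divergence to the solution $\theta^\star$ by $2\max_iL_i\|\alpha^\star\|^2/t^2$, plus a term involving the initial gap. Here $\alpha^\star$ is a dual solution and the $L_i$ are coordinate smoothness constants. Set
\begin{equation}\label{eq:profile}
a_i=\frac{\sqrt{L_i}}{n}\|\alpha_i^\star\|_2,\qquad K_\nu=\frac{\|a\|_\nu}{\sqrt\varepsilon}.
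\end{equation}
Their bound then certifies accuracy $\varepsilon$ only after at least $nK_2$ projections, that is, $K_2$ passes over the data. We number the constraints so that $a_1\geqslant\dots\geqslant a_n$ (algorithms do not know this order), and call $a$ the \emph{multiplier profile}.

In a large data set, the solution is often determined by a few observations with large multipliers. Bounds based on a norm of $a$ charge many passes for these observations. This leads to our question: for a given profile, how many passes are needed? The answer is the \emph{effective support size}
\begin{equation}\label{eq:seff}
s_\varepsilon=\min\Big\{s\geqslant1\ :\ \sum_{j>s}a_j^2\leqslant s^2\varepsilon\Big\}.
\end{equation}
It is the smallest $s$ such that the count $K_2$ is at most $s$ once the $s$ largest multipliers are deleted. Our contributions are as follows.

\begin{itemize}
\item[(a)] For any mirror map, we give an accelerated Dykstra-style algorithm with adaptive sampling that needs $O(ns_\varepsilon\log n+\sqrt{ns_\varepsilon\log n}\,K_1)$ projections. Its only parameter is $\varepsilon$.
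\item[(b)] Up to a constant factor and $\log n$ extra passes, the same algorithm also attains the rate $nK_2$ of \citet{raj2020} and the rate $nK_1^{2/3}+\sqrt nK_1$ of ball acceleration \citep{carmon2021}. It can be polynomially faster than both. With a bounded number of nonzero multipliers and $K_1=\sqrt n$, these two rates are $n^{3/2}$ and $n^{4/3}$, while ours is $n\log n$.
\item[(c)] For every profile, we prove a lower bound of order $ns_\varepsilon+\sqrt n\sum_{j\geqslant2}a_j/\sqrt\varepsilon$. The first term in (a) is thus optimal up to $\log n$. A gap of $\sqrt{s_\varepsilon\log n}$ remains in the second term, which is of lower order in $n$.
\item[(d)] For $\ell_p$-perceptrons, we get a rate that depends only on the margin and the number of support vectors.
\end{itemize}

\subsection{Related work}

\paragraph{Dual coordinate ascent.} Accelerated coordinate methods \citep{nesterov2012,fercoq2015,lin2015} have been applied to the dual of constrained problems by \citet{li2018}, \citet{necoara2019}, \citet{raj2020} and \citet{tondji2023}. Without error bounds, these analyses involve a Euclidean distance to a dual solution. Our elementary step is a constant-parameter form of these methods, close to those of \citet{chambolle2018} and \citet{song2021}, and its one-step analysis is standard.

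\paragraph{Adaptive sampling.} Sampling can be tuned to the smoothness constants \citep{allenzhu2016}, to dual residuals \citep{csiba2015}, or to constraint violations \citep{cotter2016}. We borrow two ideas from \citet{clarkson1995}: doubling the weights of violated constraints, and charging unsuccessful iterations to the constraints that define the optimum. Clarkson's analysis requires exact solutions of subproblems and a small basis for \emph{every} subset of constraints. We only use approximate sparsity of the multipliers of the full problem.

\paragraph{Ball acceleration.} The closest work is that of \citet{carmon2021}. They minimize the maximum of $n$ weakly smooth convex functions on a Euclidean ball with $\widetilde O(n\epsilon^{-2/3}+\sqrt n\,\epsilon^{-1})$ queries, and show that this is optimal in the worst case. Through an exact penalty, this corresponds to $nK_1^{2/3}+\sqrt nK_1$ for Eq.~\eqref{eq:primal}. We take this rate as the benchmark and claim no novelty for it. Later work treats the simplex \citep{carmon2024} and matrix games with matrix-vector queries \citep{karmarkar2026}. From \citet{carmon2021} we take the observation that one pass controls all constraints in a small ball. Our lower bounds adapt their hidden chains and those of \citet{woodworth2016} to a prescribed profile.

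\section{Support-Adaptive Algorithms for Finite Data}

We study Eq.~\eqref{eq:primal} under the assumptions of \citet{raj2020}.
\begin{itemize}
\item Regularizer: $\psi:\R^d\to\R\cup\{+\infty\}$ is closed and $\mu$-strongly convex for a norm $\|\cdot\|$ with dual norm $\|\cdot\|_\star$. Its conjugate is $\psi^*$.
\item Data: $x_i\in\R^{d\times k}$ is nonzero, $\Y_i\subset\R^k$ is closed and convex, and $L_i=\|x_i\|_{2\to\star}^2/\mu$.
\item Interpolation: the problem has a solution $\theta^\star$ with $\opt=\psi(\theta^\star)<\infty$, and the dual problem attains the value $\opt$.
\end{itemize}
A \emph{query} is one Euclidean projection $\Pi_i$ onto one set $\Y_i$, with a bounded number of products by $x_i$ and $x_i^\top$. A pass is $n$ queries. We multiply the norm by $\sqrt\mu$ and divide $(x_i,\Y_i)$ by $\sqrt{L_i}$, so that from now on $\mu=L_i=1$. The distance $d_i(\theta)$ from $x_i^\top\theta$ to $\Y_i$ is then $1$-Lipschitz. We write $\ell=\log_2(2n)$.

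\subsection{Dual certificates}

For $\lambda\in(\R^k)^n$, let $X\lambda=\sum_ix_i\lambda_i$ and $\theta(\lambda)=\nabla\psi^*(-X\lambda)$. With $\sigma_i$ the support function of $\Y_i$, the dual objective is
\[
G(\lambda)=-\psi^*(-X\lambda)-\sum_i\sigma_i(\lambda_i).
\]
We fix a maximizer $\lambda^\star$. In this scaling, Eq.~\eqref{eq:profile} reads $a_i=\|\lambda_i^\star\|_2$.

We never evaluate $\sigma_i$ directly. A projection residual $b=\xi-\Pi_i(\xi)$ has $\sigma_i(b)=b^\top\Pi_i(\xi)$, and we store this number with $b$, denoting it $[b]$. Every dual block that we form is a nonnegative combination of residuals, and we store with it the same combination of these numbers. Thus $[\,\cdot\,]$ is linear under our operations, and $[b]\geqslant\sigma_i(b)$ by sublinearity. With $[\lambda]=\sum_i[\lambda_i]$, define
\[
g(\lambda)=\opt+\psi^*(-X\lambda)+[\lambda],
\]
which is computable up to the constant $\opt$. The first two inequalities below are Proposition~1 of \citet{raj2020} and the definition of $g$. The divergence $D_\psi$ uses the subgradient $-X\lambda$ of $\psi$ at $\theta(\lambda)$.

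\begin{proposition}\label{prop:dual}
We have $D_\psi(\theta^\star,\theta(\lambda))\leqslant G(\lambda^\star)-G(\lambda)\leqslant g(\lambda)$. Moreover, $g(0)\leqslant\frac12\|a\|_1^2$.
\end{proposition}
\begin{proof}
Feasibility gives $\sigma_i(\lambda_i)\geqslant\lambda_i^\top x_i^\top\theta^\star$. Hence $\opt-G(\lambda)\geqslant\opt-\psi(\theta(\lambda))+(\theta^\star-\theta(\lambda))^\top X\lambda$, which is the divergence. In particular $\theta(\lambda^\star)=\theta^\star$, so $-X\lambda^\star\in\partial\psi(\theta^\star)$. Strong convexity then gives $g(0)=\opt-\min\psi\leqslant\frac12\|X\lambda^\star\|_\star^2\leqslant\frac12\|a\|_1^2$.
\end{proof}

\subsection{Coordinate ascent with promotions}

The algorithm is a sequence of \emph{stages}. A stage receives a dual point $\lin$, a length $\tau\geqslant1$ and a scale $\Delta>0$. It works with the regularizer
\[
\phi(\theta)=\psi(\theta)+\max\big\{0,\ \theta^\top X\lin-[\lin]\big\},
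\]
which is $1$-strongly convex and equals $\psi$ on the feasible set. By the minimax theorem,
\begin{equation}\label{eq:phistar}
\phi^*(\xi)=\min_{\beta\in[0,1]}\ \psi^*(\xi-\beta X\lin)+\beta[\lin],
\end{equation}
and $\nabla\phi^*(\xi)=\nabla\psi^*(\xi-\beta X\lin)$ for a minimizing $\beta$. This one-dimensional convex problem uses no query, and we assume that it is solved exactly. It has a closed form when $\psi=\frac12\|\cdot\|_2^2$.

A \emph{state} is a triple $Z=(W,u,\zeta)$, with $W\geqslant2$ and $u,\zeta\in(\R^k)^n$. It represents the points
\[
\lambda_Z=(u+\zeta)/W,\qquad \theta_Z=\nabla\phi^*(-X\lambda_Z).
\]
A stage keeps a current state $Z$, a reference state $Z^0=(W^0,u^0,\zeta^0)$, sampling weights $w_i$ and counters $V_i$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Stage$(\lin,\tau,\Delta)$}

\smallskip
Set $m=\min\{n,\tau\}$, $r=\sqrt{\Delta/m}$, $\rho=\sqrt{\Delta/n}$, $Z=Z^0=(2,0,0)$, and $w_i=1$, $V_i=0$ for all $i$. While $W+W^0<64$, perform the following \emph{round}.
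\begin{enumerate}
\item \emph{Scan.} Compute all $d_i(\theta_Z)$. If $d_i(\theta_Z)>r$ for some $i$, pick one such $i$, add $x_i^\top\theta_Z-\Pi_i(x_i^\top\theta_Z)$ to both $u_i$ and $u_i^0$, and end the round.
\item Repeat the following \emph{step} until $\|\theta_Z-\theta_{Z^0}\|>r$ or $W+W^0\geqslant64$.
\begin{enumerate}
\item Let $S=\sum_jw_j$, $\pi_j=w_j/S$ and $\eta=1/(\tau S)$. Add $\eta$ to $W$, and $\pi_j\zeta_j$ to $u_j$ for all $j$. Let $\vartheta=\theta_Z$.
\item Draw $i\sim\pi$ and let $v_i=x_i^\top\vartheta-\Pi_i(\zeta_i+x_i^\top\vartheta)$. Replace $\zeta_i$ by the projection residual $\zeta_i+v_i$, and add $\|v_i\|_2^2$ to $V_i$.
\item \emph{Promotion.} If $V_i+\|\zeta_i+\zeta_i^0\|_2^2>\rho^2w_i$, add $\zeta_i$ to $u_i$ and $\zeta_i^0$ to $u_i^0$, set $\zeta_i$, $\zeta_i^0$ and $V_i$ to zero, and double $w_i$.
\end{enumerate}
\item \emph{Averaging.} Replace both $Z$ and $Z^0$ by $(Z+Z^0)/2$.
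\end{enumerate}
Return $\lout=\lambda_Z+\beta\lin$, with $\beta$ a minimizer in Eq.~\eqref{eq:phistar} for $\xi=-X\lambda_Z$.
\end{minipage}}
\end{center}

Line 2(b) is Dykstra's update and line 2(a) provides momentum. The blocks $u_j$ can be updated lazily if we maintain $Xu$, $X\zeta$ and $\sum_jw_jx_j\zeta_j$. A step then costs one query and two evaluations of $\nabla\phi^*$, and a round costs one additional pass.

\begin{lemma}\label{lem:stage}
Let $c=1/24$. Suppose that, for some integers $0\leqslant s\leqslant s'\leqslant n$,
\begin{equation}\label{eq:cond}
\begin{gathered}
s\leqslant c\tau,\qquad \sum_{s<j\leqslant s'}a_j\leqslant c\tau^{3/2}\sqrt\Delta,\qquad \Big(\sum_{j>s'}a_j^2\Big)^{1/2}\leqslant c\tau\sqrt\Delta,\\
\sqrt{1+s\ell}\ \|a\|_1\leqslant c\tau\sqrt{n\Delta}.
\end{gathered}
\end{equation}
If the possibly random input satisfies $\E g(\lin)\leqslant\Delta$, then the stage ends almost surely, $\E g(\lout)\leqslant\Delta/8$, and the expected number of queries is at most $4000\,n\tau$.
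\end{lemma}

The proof is in Appendix~\ref{app:stage}, and rests on the following idea. A constraint can be strongly violated for a whole pass before it is drawn. Usual analyses pay for this in proportion to its multiplier. We instead discard, in the analysis only, the steps at which one of the $s$ leading constraints has a large pending update. Drawing such a constraint doubles its weight, so the waiting times form a geometric series and the discarded steps have total weight $O(s/\tau)$. Thanks to $\phi$, their cost does not depend on the multipliers. The counters $V_i$ ensure that discarding them does little harm to the cancellations that produce acceleration.

\subsection{The accelerated rate}

The full algorithm performs independent \emph{runs} with $\tau=512\ell,\ 1024\ell,\ 2048\ell,\dots$. A run starts from $\lambda=0$ and sets $J=\lceil\log_2(n\tau)\rceil$. For $j=J,J-1,\dots,1$, it replaces $\lambda$ by the output of Stage$(\lambda,\tau_j,\Delta_j)$, where
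\[
\tau_j=\tau\max\{2^{-j},1/J\},\qquad \Delta_j=8^{j-1}\varepsilon .
\]
A run is abandoned if it needs more than $64000\,n\tau$ queries. The algorithm reports the point $\hat\lambda$ with the smallest $g$ among $0$ and the outputs of completed runs. Let $T_\varepsilon$ be the number of queries made until $g(\hat\lambda)\leqslant\varepsilon$. By Proposition~\ref{prop:dual}, from that time on we have
\[
D_\psi(\theta^\star,\theta(\hat\lambda))\leqslant G(\lambda^\star)-G(\hat\lambda)\leqslant\varepsilon .
\]

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for all integers $0\leqslant s\leqslant s'\leqslant n$,
\[
\E T_\varepsilon\leqslant Cn\bigg[(1+s)\ell+\Big(\sum_{s<j\leqslant s'}\frac{a_j}{\sqrt\varepsilon}\Big)^{2/3}+\Big(\sum_{j>s'}\frac{a_j^2}{\varepsilon}\Big)^{1/2}\bigg]+C\sqrt{n(1+s\ell)}\,K_1 .
\]
In particular, $\E T_\varepsilon=O\big(ns_\varepsilon\ell+\sqrt{ns_\varepsilon\ell}\,K_1\big)$.
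\end{theorem}

\begin{proof}
Let $P$ be the bracket plus $\sqrt{(1+s\ell)/n}\,K_1$. Consider a run with $\tau\geqslant512P$, at first without its query limit.

We have $J\leqslant\ell+\log_2\tau$, and $\tau/(\ell+\log_2\tau)$ is increasing for $\tau\geqslant512$. At $\tau=512(1+s)\ell$, the denominator is at most $9+3\ell\leqslant12\ell$. Hence $\tau_j\geqslant\tau/J\geqslant24(1+s)$. (With $s=0$, this also shows that $\tau_j\geqslant1$ in every run.) Moreover,
\[
\tau_j\sqrt{\Delta_j}\geqslant(\tau/2)\sqrt\varepsilon,\qquad \tau_j^{3/2}\sqrt{\Delta_j}\geqslant(\tau/2)^{3/2}\sqrt\varepsilon .
\]
So Eq.~\eqref{eq:cond} holds at each stage. Finally, $g(0)\leqslant\frac12K_1^2\varepsilon\leqslant\frac12nP^2\varepsilon\leqslant(n\tau)^3\varepsilon/8\leqslant\Delta_J$.

By Lemma~\ref{lem:stage} and induction, the output has $\E g\leqslant\varepsilon/8$, and the expected number of queries is at most $4000\,n\sum_j\tau_j\leqslant8000\,n\tau$. By Markov's inequality, the run respects its limit and returns $g\leqslant\varepsilon$ with probability at least $3/4$.

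The first such run has length $\tau^\circ\leqslant1024P$. The earlier runs use at most $64000\,n\tau^\circ$ queries in total. Therefore $\E T_\varepsilon\leqslant64000\,n\tau^\circ(1+\sum_{l\geqslant0}2^l4^{-l})=O(nP)$. For the last claim, take $s=s'=s_\varepsilon$.
\end{proof}

\paragraph{Relationship to earlier rates.} Since $K_1\leqslant\sqrt nK_2$, the choice $s=s'=0$ gives $O(n\ell+nK_2)$, the rate of \citet{raj2020}. The choice $s=0$, $s'=n$ gives $O(n\ell+nK_1^{2/3}+\sqrt nK_1)$, the rate of ball acceleration. The gain comes from $s>0$. For $0<\nu\leqslant2$, we have $\sum_{j>s}a_j^2\leqslant a_s^{2-\nu}\|a\|_\nu^\nu\leqslant s^{1-2/\nu}\|a\|_\nu^2$, and so
\[
s_\varepsilon\leqslant1+K_\nu^{2\nu/(2+\nu)}\qquad\mbox{for all }\nu\in(0,2].
\]
The two earlier pass counts are the cases $\nu=2$ and $\nu=1$. Smaller values of $\nu$ give smaller exponents, as Table~\ref{tab} illustrates.

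\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Profile & \citet{raj2020} & Ball acceleration & Theorem~\ref{thm:upper}\\
\midrule
$a_j=j^{-\beta}$, $\beta>1$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-1/3}$ & $\varepsilon^{-1/(2\beta+1)}$\\
$a_j=2^{-j}$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-1/3}$ & $\log(1/\varepsilon)$\\
fixed finite support & $\varepsilon^{-1/2}$ & $\varepsilon^{-1/3}$ & $1$\\
\bottomrule
\end{tabular}
\caption{Order of the number of passes when $n\geqslant K_1^2$, omitting factors of $\log n$.}
\label{tab}
\end{table}

\subsection{Lower bounds}

It is enough to consider $\psi=\frac12\|\cdot\|_2^2$, $k=d$ and $x_i=I$. Let $\mathcal F(a)$ be the class of such problems, in any dimension, that have a dual solution whose sorted block norms are entrywise at most $a$. An algorithm may be randomized, may know $a$, and may project any point on any set.

\begin{theorem}\label{thm:lower}
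There is a universal constant $c_0>0$ with the following property. Let $t\geqslant n\geqslant8$ and $a_1\geqslant\dots\geqslant a_n\geqslant0$. For every algorithm that makes at most $t$ queries and outputs $\hat\theta$, there is a problem in $\mathcal F(a)$ on which, with probability at least $1/4$,
\[
\frac12\|\hat\theta-\theta^\star\|_2^2\geqslant c_0\bigg[\frac{n^2}{t^2}\sum_{j>66t/n}a_j^2+\frac{n}{t^2}\Big(\sum_{j\geqslant2}a_j\Big)^2\bigg].
\]
\end{theorem}

See Appendix~\ref{app:lower} for the proof. The entry $a_1$ has to be left out: if $a_2=0$, then $\theta^\star$ is the longest of the $n$ vectors $\Pi_i(0)$.

If the right-hand side is at most $\varepsilon$, then $s=\lceil\max\{66,c_0^{-1/2}\}t/n\rceil$ satisfies the inequality in Eq.~\eqref{eq:seff}. Hence a budget $t\geqslant n$ that gives accuracy $\varepsilon$ on $\mathcal F(a)$ with probability above $3/4$ must satisfy
\[
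t=\Omega\Big(ns_\varepsilon+\sqrt n\sum_{j\geqslant2}a_j/\sqrt\varepsilon\Big).
\]
By Markov's inequality, the same bound holds for $n$ plus the worst-case expected time to reach this accuracy. Among methods that make at least one pass, Theorem~\ref{thm:upper} is thus optimal up to $O(\log n)$ in the following two cases:
\begin{itemize}
\item for every profile, as soon as $n\geqslant K_1^2/s_\varepsilon$;
\item for every $n\geqslant8$, when $s_\varepsilon=O(\log n)$ and $a_1=O(\sum_{j\geqslant2}a_j)$.
\end{itemize}

\section{$\ell_p$-perceptrons with few support vectors}

Let $p\in(1,2]$ and $1/p+1/q=1$. For linearly separable data $(x_i,y_i)\in\R^d\times\{-1,1\}$, in their original scaling, we minimize $\frac12\|\theta\|_p^2$ subject to $y_ix_i^\top\theta\geqslant1$. Let $R=\max_i\|x_i\|_q$, and let $\gamma=1/(R\|\theta^\star\|_p)$ be the normalized margin.

\begin{corollary}\label{cor:perceptron}
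Suppose that some dual solution has $s$ nonzero entries. For $\delta>0$, the algorithm run with $\varepsilon=(p-1)\delta^2\|\theta^\star\|_p^2/2$ reaches $\|\theta(\hat\lambda)-\theta^\star\|_p\leqslant\delta\|\theta^\star\|_p$ after an expected number of queries
\[
O\Big(ns\ell+\frac{\sqrt{ns\ell}}{(p-1)\gamma\delta}\Big).
\]
\end{corollary}
\begin{proof}
The regularizer is $(p-1)$-strongly convex for $\|\cdot\|_p$, so $D_\psi\leqslant\varepsilon$ implies the stated accuracy. The optimality conditions read $\nabla\psi(\theta^\star)=\sum_ib_iy_ix_i$, with $b_i\geqslant0$ supported on active constraints. Taking the inner product with $\theta^\star$ gives $\sum_ib_i=\|\theta^\star\|_p^2$. Since $a_i=b_i\|x_i\|_q/\sqrt{p-1}$, we get $K_1\leqslant\sqrt2/((p-1)\gamma\delta)$. Now apply Theorem~\ref{thm:upper} with $s'=s$.
\end{proof}

\paragraph{Baseline: uniform sampling.} Since $\|b\|_2\geqslant\|b\|_1/\sqrt s$, the bound of \citet{raj2020} for the same dual solution needs at least $n/(\sqrt s\,(p-1)\gamma\delta)$ queries. Corollary~\ref{cor:perceptron} divides this accuracy-dependent cost by $\sqrt{n/\ell}\,/s$. Theorem~\ref{thm:lower} uses general convex sets, and we do not claim optimality for half-spaces.

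\section{Conclusion}

On large data sets, the number of passes needed for explicit regularization is the effective support size of the multipliers, up to a logarithm. A single algorithm attains it for all profiles and all mirror maps. Our results concern query complexity: we have not optimized the constants or run experiments. Three questions remain. (1) Is the factor $\sqrt{s_\varepsilon\log n}$ in the second term necessary? (2) Can the one-dimensional search in Eq.~\eqref{eq:phistar} be avoided? (3) Can the same rate be obtained without $\varepsilon$ as an input?

\appendix

\section{Analysis of a Stage}\label{app:stage}

We condition on $\lin$ until the last paragraph of this appendix, and write $g_0=g(\lin)$. For every $\theta$ and every choice of points $y_j\in\Y_j$,
\begin{equation}\label{eq:two}
\opt-\phi(\theta)\leqslant\min\Big\{g_0,\ \sum_j(\lambda_j^\star)^\top(x_j^\top\theta-y_j)\Big\}.
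\end{equation}
The first bound follows from $\phi(\theta)\geqslant\psi(\theta)+\theta^\top X\lin-[\lin]$ and the Fenchel--Young inequality. The second follows from $\phi\geqslant\psi$ and $\opt=G(\lambda^\star)\leqslant\psi(\theta)+\theta^\top X\lambda^\star-\sum_j\sigma_j(\lambda_j^\star)$.

Let $f(\lambda)=\phi^*(-X\lambda)$ and $\theta_\lambda=\nabla\phi^*(-X\lambda)$. Since $\phi$ is $1$-strongly convex, $\phi^*$ is $1$-smooth, and
\begin{align}
f(\lambda+h)&\leqslant f(\lambda)-\theta_\lambda^\top x_ih_i+\tfrac12\|h_i\|_2^2&&\mbox{if $h$ is supported on block $i$},\label{eq:F1}\\
f(\lambda)&\geqslant-\phi(\theta)-\theta^\top X\lambda+\tfrac12\|\theta-\theta_\lambda\|^2&&\mbox{for all $\theta$, with equality at $\theta_\lambda$}.\label{eq:F2}
\end{align}

\subsection{The energy inequality}

We index the steps of the stage by $t$, and use the following notation.
\begin{itemize}
\item $\eta_t$ and $\vartheta_t$ are the values in line 2(a), and $D_t=\|\vartheta_t-\theta_Z\|$, where $Z$ is the state before that line.
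\item For \emph{every} $j$, $y_{t,j}=\Pi_j(\zeta_j+x_j^\top\vartheta_t)$ and $v_{t,j}=x_j^\top\vartheta_t-y_{t,j}$. Like $\eta_t$, $\vartheta_t$ and $D_t$, they are determined before the index $i_t$ is drawn.
\item \emph{Period} $l$ of constraint $j$ is the set of steps that begin with $w_j=2^l$. It is \emph{closed} if it has ended with a promotion.
\item $z_j=\zeta_j+\zeta_j^0$. Averaging preserves $z_j$. Hence $z_j$ is the sum of the increments $v_{t,j}$ drawn in the current period, and $V_j$ is the sum of their squared norms.
\item $Q$ is the sum, over all constraints and periods, of the last value of $V_j+\|z_j\|_2^2$ in the period, taken before any reset.
\item $\mathcal D=\sum_tD_t^2$, and $U$ is the number of rounds other than the last.
\end{itemize}
A promotion increases $S$ by $w_j$ and contributes more than $\rho^2w_j$ to $Q$. Thus, at all times,
\begin{equation}\label{eq:S}
S\leqslant n+Q/\rho^2=n(1+Q/\Delta).
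\end{equation}
Also $\eta_t\leqslant1/(\tau n)\leqslant1$, so that $\sum_t\eta_t=W+W^0-4\leqslant61$.

\begin{lemma}\label{lem:energy}
The stage ends almost surely. With $\Sigma=\sum_t\eta_t(\opt-\phi(\vartheta_t))$, all terms below are integrable and
\begin{equation}\label{eq:energy}
\E\Big[64\,g(\lout)+\tfrac14Q+\mathcal D+\tfrac12r^2U\Big]\leqslant4g_0+\E\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
H(Z)=W\big(\opt+f(\lambda_Z)\big)+[u]+[\zeta]+\tfrac12\sum_j\|\zeta_j\|_2^2,\qquad \mathcal H=H(Z)+H(Z^0).
\]
By Eq.~\eqref{eq:phistar}, $H(Z)=W\min_{\beta\in[0,1]}g(\lambda_Z+\beta\lin)+\frac12\sum_j\|\zeta_j\|_2^2\geqslant0$. Initially $\mathcal H\leqslant4g_0$. We examine each operation in turn.

\emph{Lines 2(a) and 2(b).} We drop the index $t$. Let $\lambda$ be the dual point before line 2(a), $\lambda'$ the point after it, and $\lambda''$ the point after line 2(b). Let $W'=W+\eta$. Use Eq.~\eqref{eq:F2} with $\theta=\vartheta$, as an equality at $\lambda'$ and as an inequality at $\lambda$. This gives
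\[
W'f(\lambda')\leqslant Wf(\lambda)-\frac W2D^2-\eta\phi(\vartheta)-\sum_j\pi_j\zeta_j^\top x_j^\top\vartheta .
\]
By Eq.~\eqref{eq:F1},
\[
W'f(\lambda'')\leqslant W'f(\lambda')-v_i^\top x_i^\top\vartheta+\|v_i\|_2^2/(2W').
\]
The term $[u]+[\zeta]$ changes by $\sum_j\pi_j[\zeta_j]-[\zeta_i]+y_i^\top(\zeta_i+v_i)$, whose mean over $i$ is $\sum_j\pi_jy_j^\top(\zeta_j+v_j)$. The quadratic term changes by $v_i^\top(\zeta_i+v_i)-\frac12\|v_i\|_2^2$. When we add these four relations and average over $i$, the terms $(\zeta_j+v_j)^\top(y_j+v_j-x_j^\top\vartheta)$ vanish. Since $W'\geqslant W\geqslant2$, the change $\delta\mathcal H$ of $\mathcal H$ satisfies
\[
\E\big[\delta\mathcal H+\tfrac14\|v_i\|_2^2\,\big|\,\mbox{past}\big]\leqslant\eta(\opt-\phi(\vartheta))-D^2 .
\]

\emph{Promotion.} The points $\lambda_Z$ and $\lambda_{Z^0}$ do not change, and $\mathcal H$ decreases by $\frac12\|\zeta_i\|_2^2+\frac12\|\zeta_i^0\|_2^2\geqslant\frac14\|z_i\|_2^2$.

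\emph{Scan.} Here $Z=Z^0$. If a residual $b$ is added, then by Eq.~\eqref{eq:F1}, $H(Z)$ changes by at most $-\|b\|_2^2+\|b\|_2^2/(2W)$. So $\mathcal H$ decreases by at least $r^2/2$.

\emph{Averaging.} Let $\bar Z=(Z+Z^0)/2$. Apply Eq.~\eqref{eq:F2} with $\theta=\theta_{\bar Z}$ at $\lambda_Z$ and $\lambda_{Z^0}$, with weights $W,W^0\geqslant2$. The other terms of $H$ are convex, so
\[
H(Z)+H(Z^0)-2H(\bar Z)\geqslant\|\theta_Z-\theta_{\bar Z}\|^2+\|\theta_{Z^0}-\theta_{\bar Z}\|^2\geqslant\tfrac12\|\theta_Z-\theta_{Z^0}\|^2 .
\]
Thus every round other than the last ends with a decrease of at least $r^2/2$.

It follows that the process
\begin{align*}
M={}&\mathcal H+\frac14\sum_t\|v_{t,i_t}\|_2^2+\frac14\sum_{\rm closed\ periods}\|z_j\|_2^2+\mathcal D+\frac{r^2}2U\\
&+\sum_t\eta_t\big(g_0-\opt+\phi(\vartheta_t)\big)+\Big(61-\sum_t\eta_t\Big)g_0,
\end{align*}
where sums and counts cover the operations performed so far, is a supermartingale. Each of its terms is nonnegative, by Eq.~\eqref{eq:two}. So $M$ is almost surely bounded, and hence so are the number of rounds and $S$. As $\eta_t=1/(\tau S)$ and $\sum_t\eta_t\leqslant61$, the number of steps is finite.

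At the end, $Z=Z^0$ and $2W\geqslant64$, so that $\mathcal H\geqslant64\,g(\lout)+\frac14\sum_j\|z_j\|_2^2$. The second line of $M$ equals $61g_0-\Sigma$. Fatou's lemma gives the integrability claim and Eq.~\eqref{eq:energy}.
\end{proof}

\subsection{Discarding steps: Proof of Lemma~\ref{lem:stage}}

We now bound $\E\Sigma$. Call constraint $j$ \emph{large} at step $t$ if $\|v_{t,j}\|_2^2>\rho^2w_j$. Write $v_{t,j}=v^{\rm L}_{t,j}+v^{\rm S}_{t,j}$, where $v^{\rm L}_{t,j}=v_{t,j}$ if $j$ is large and $v^{\rm L}_{t,j}=0$ otherwise. Let $\mathcal B$ be the set of steps at which some $j\leqslant s$ is large. Using the first bound of Eq.~\eqref{eq:two} on $\mathcal B$ and the second one elsewhere,
\begin{equation}\label{eq:split}
\Sigma\leqslant g_0\sum_{t\in\mathcal B}\eta_t+\sum_{j=1}^n(\lambda_j^\star)^\top\sum_{t\notin\mathcal B}\eta_tv^{\rm S}_{t,j}+\sum_{j>s}a_jA_j,\qquad A_j=\sum_t\eta_t\|v^{\rm L}_{t,j}\|_2 .
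\end{equation}

We will use two facts. First, $\eta_t=\pi_j/(\tau w_j)$. So if $\xi_t$ is determined before the draw, and is either nonnegative or such that $\E\sum_t\eta_t\|\xi_t\|<\infty$, then
\begin{equation}\label{eq:sample}
\E\sum_t\eta_t\xi_t=\E\sum_{l\geqslant0}\frac1{\tau2^l}\sum_{\substack{t\text{ in period $l$ of $j$}\\ i_t=j}}\xi_t .
\end{equation}
Second, drawing $j$ while it is large triggers a promotion. So a period of $j$ contains at most one such draw, which is then its last. Before the last draw of period $l$, we have $V_j+\|z_j\|_2^2\leqslant\rho^22^l$. Hence, summing over the draws of $j$ in that period,
\begin{equation}\label{eq:period}
\sum\|v^{\rm S}_{t,j}\|_2^2\leqslant2\rho^22^l,\qquad\Big\|\sum v^{\rm S}_{t,j}\Big\|_2\leqslant2\rho\,2^{l/2}.
\end{equation}

\paragraph{Discarded steps.} Apply Eq.~\eqref{eq:sample} to the indicator that $j$ is large, and sum over $j\leqslant s$. We get
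\begin{equation}\label{eq:bad}
\E\sum_{t\in\mathcal B}\eta_t\leqslant s\sum_{l\geqslant0}\frac1{\tau2^l}=\frac{2s}\tau\leqslant2c .
\end{equation}

\paragraph{Small increments.} By Eq.~\eqref{eq:S}, a constraint has at most $1+\log_2S\leqslant\ell+2Q/\Delta$ periods. Equations~\eqref{eq:sample} and~\eqref{eq:period} give
\[
\E\sum_t\eta_t\|v^{\rm S}_{t,j}\|_2^2\leqslant\frac{2\rho^2}\tau\Big(\ell+\frac{2\E Q}\Delta\Big),\qquad
\Big\|\E\sum_t\eta_tv^{\rm S}_{t,j}\Big\|_2\leqslant\frac{2\rho}\tau\sum_{l\geqslant0}2^{-l/2}\leqslant\frac{7\rho}\tau .
\]
The first bound, together with $\sum_t\eta_t\leqslant61$, provides the integrability needed for the second. By the Cauchy--Schwarz inequality, Eq.~\eqref{eq:bad}, and $\sqrt{\ell+2x}\leqslant\sqrt\ell\,(1+x)$,
\[
\E\sum_{t\in\mathcal B}\eta_t\|v^{\rm S}_{t,j}\|_2\leqslant\frac{2\rho\sqrt{s\ell}}\tau\Big(1+\frac{\E Q}\Delta\Big).
\]
The sum over $t\notin\mathcal B$ is the full sum minus the sum over $\mathcal B$. The last condition of Eq.~\eqref{eq:cond} reads $\sqrt{1+s\ell}\,\|a\|_1\rho/\tau\leqslant c\Delta$. So the second term of Eq.~\eqref{eq:split} has expectation at most $9c\Delta+2c\,\E Q$.

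\paragraph{Large increments, $j>s'$.} Let $h_{j,l}$ be the norm of the large increment drawn in period $l$ of $j$, or zero if there is none. Then $\sum_{j,l}h_{j,l}^2\leqslant Q$. By Eq.~\eqref{eq:sample}, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:cond},
\[
\sum_{j>s'}a_j\E A_j=\E\sum_{j>s'}\sum_l\frac{a_jh_{j,l}}{\tau2^l}\leqslant\frac1\tau\Big(\frac43\sum_{j>s'}a_j^2\Big)^{1/2}\sqrt{\E Q}\leqslant2c\sqrt{\Delta\,\E Q}\leqslant c\Delta+c\,\E Q .
\]

\paragraph{Large increments, $s<j\leqslant s'$.} Before any step, $\|z_j\|_2\leqslant\rho\sqrt{w_j}$. The vector $\zeta_j^0$ is either zero or half the value of $z_j$ at the start of the round. Hence $\|\zeta_j\|_2\leqslant\frac32\rho\sqrt{w_j}$. The scan and the stopping rule of line 2 give $d_j(\vartheta_t)\leqslant2r+D_t$. Since $\Pi_j$ is nonexpansive, $\rho\leqslant r$ and $D_t\leqslant r+D_t^2/r$,
\[
\|v_{t,j}\|_2\leqslant d_j(\vartheta_t)+\|\zeta_j\|_2\leqslant5r\sqrt{w_j}+D_t^2/r .
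\]
We apply Eq.~\eqref{eq:sample} to the first term, restricted to the steps where $j$ is large, and $\eta_t\leqslant1/(\tau n)$ to the second. This yields
\[
\E A_j\leqslant\frac{18r}\tau+\frac{\E\mathcal D}{r\tau n}.
\]
The second and fourth conditions of Eq.~\eqref{eq:cond} give $\sum_{s<j\leqslant s'}a_j\leqslant c\tau\sqrt{m\Delta}=c\tau mr$. So these constraints contribute at most $18c\Delta+c\,\E\mathcal D$.

\paragraph{Conclusion.} Adding the four bounds, $\E\Sigma\leqslant2cg_0+28c\Delta+3c\,\E Q+c\,\E\mathcal D$. With $c=1/24$, Eq.~\eqref{eq:energy} implies
\[
\E\big[64\,g(\lout)+\tfrac18Q+\tfrac12r^2U\big]\leqslant5g_0+2\Delta .
\]
After averaging over $\lin$, the right-hand side is at most $8\Delta$. So $\E g(\lout)\leqslant\Delta/8$, $\E Q\leqslant64\Delta$ and $\E U\leqslant16m$. By Eq.~\eqref{eq:S}, the final value of $S$ has mean at most $65n$. The stage performs $U+1$ scans and at most $61\tau S$ steps, hence at most $17n\tau+3965\,n\tau\leqslant4000\,n\tau$ queries in expectation. \qed

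\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $N=2\lceil32t/n\rceil$, so that $64t/n\leqslant N\leqslant66t/n$. We build two random problems in $\mathcal F(a)$, one for each term of the bound. In both, optimality is checked in the same way. If $\theta^\star$ is feasible and $-\theta^\star=\sum_i\lambda_i^\star$, with $\lambda_i^\star$ in the normal cone of $\Y_i$ at $\theta^\star$, then $G(\lambda^\star)=\frac12\|\theta^\star\|_2^2$ and both points are optimal.

\subsection{Chains and a lazy oracle}

A \emph{chain} $h$ with scale $\kappa_h>0$ has orthonormal vectors $e_{h,1},\dots,e_{h,N}$. Write $\theta_{h,l}=e_{h,l}^\top\theta$ for $l\geqslant1$, with the conventions $\theta_{h,0}=\kappa_h$ and $e_{h,0}=0$. The \emph{links} of the chain are the half-spaces
\[
\theta_{h,l}\geqslant\theta_{h,l-1}-\kappa_h/(2N),\qquad l=1,\dots,N,
\]
with inward normals $e_{h,l}-e_{h,l-1}$. All of them are tight when $\theta_{h,l}=\kappa_h(1-l/(2N))$.

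The space is a product of known \emph{blocks} of dimension $d'$, and each chain belongs to one block. The chain vectors of a block form a uniformly random orthonormal family, independently across blocks. The \emph{ball constraint} of a block bounds the squared norm of the component of $\theta$ in that block by $\sum_hN\kappa_h^2$, the sum being over its chains. Each $\Y_i$ is either the whole space, or one ball constraint intersected with some links of one chain of that block, no two of them consecutive. The second construction adds one further half-space per block, which we treat there. In both constructions, $\kappa_h/2\leqslant\theta^\star_{h,l}\leqslant\kappa_h$. We may assume that $\hat\theta$ satisfies all ball constraints, since projecting on them does not increase the error.

The \emph{lazy oracle} starts with all links unopened. On a query to $\Y_i$, if this set holds the first unopened link $(h,l)$ of a chain, the oracle opens it, and $e_{h,l}$ is said to be \emph{revealed}. It then returns the projection on the set obtained from $\Y_i$ by dropping its unopened links. Run the algorithm with this oracle, and let $F\in[0,1]$ be the final fraction of unrevealed vectors, where $e_{h,l}$ has weight $\kappa_h^2$.

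\begin{lemma}\label{lem:lazy}
Suppose that $\E F\geqslant3/8$ for all large $d'$. Then, for $d'$ large enough, there is a realization of the problem on which the algorithm, run with the true oracle, satisfies $\|\hat\theta-\theta^\star\|_2^2\geqslant\frac1{128}\sum_hN\kappa_h^2$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Consider the lazy run. Let $\mathcal E$ be the event that $|e_{h,l}^\top y|\leqslant\kappa_h/(4N)$ for every answer $y$ and every vector of the queried block that is unrevealed after that query, and also for $y=\hat\theta$ and every vector that is never revealed.

Condition on the random seed, the placement of the constraints, and the vectors revealed so far. Then $y$ is determined, and its component in the block has norm bounded independently of $d'$. An unrevealed vector is uniform on the unit sphere of the orthogonal complement of the revealed vectors in its block. So $\E(e_{h,l}^\top y)^2=O(1/d')$. Chebyshev's inequality and a union bound give $\mathbb P(\mathcal E)\geqslant0.99$ for large $d'$.

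After a query to $\Y_i$, this set does not hold the first unopened link of a chain, because it holds no consecutive links. Each of its unopened links thus involves two unrevealed vectors, and is satisfied by the answer on $\mathcal E$. The answer is then a point of $\Y_i$ that is the projection on a superset of $\Y_i$, so it is the true projection. Hence the two runs agree on $\mathcal E$.

On $\mathcal E$, each unrevealed vector contributes at least $(\kappa_h/2-\kappa_h/4)^2=\kappa_h^2/16$ to the squared error. Finally, $\E F\geqslant3/8$ implies $\mathbb P(F\geqslant1/8)\geqslant2/7$, and $2/7-0.01\geqslant1/4$. The claim follows by averaging over the random problem.
\end{proof}

\subsection{The tail term}

Suppose that $N\leqslant n/4$ and $a_N>0$. Use a single block, with chains $h=1,\dots,\lfloor n/(2N)\rfloor$ of scales $\kappa_h=a_{hN}/(2N)$, omitting those of scale zero. There are at most $n/2$ links. We place them in distinct sets by a uniformly random injection, and give all $n$ sets the ball constraint.

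Let $\theta^\star$ lie in the span of the chain vectors and make all links tight. Then
\[
\theta^\star=\sum_{h,l}b_{h,l}(e_{h,l}-e_{h,l-1}),\qquad b_{h,l}=\sum_{l'\geqslant l}\theta^\star_{h,l'}\in[0,N\kappa_h].
\]
So $\theta^\star$ is optimal, and the $N$ multipliers of chain $h$ have norm at most $\sqrt2N\kappa_h\leqslant a_{hN}$. The problem thus belongs to $\mathcal F(a)$.

Fix a chain, and condition on the seed, all vectors, and the placement of the other chains. Continue the lazy run beyond time $t$ by cycling through the sets. When a link becomes the first unopened one, its position is uniform on at least $n/2$ indices, and the queries made until it is found do not depend on that position. So it is found within $n/16$ queries with probability at most $1/8$. Call such a wait \emph{short}.

If the first $N/2$ links are opened within $t\leqslant nN/64$ queries, then at least $N/4$ of their waits are short. The expected number of short waits among them is at most $N/16$, so this has probability at most $1/4$. Therefore $\E F\geqslant\frac34\cdot\frac12=\frac38$, and Lemma~\ref{lem:lazy} applies with
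\begin{equation}\label{eq:low1}
\sum_hN\kappa_h^2=\frac1{4N^2}\sum_hNa_{hN}^2\geqslant\frac1{4N^2}\sum_{N\leqslant j\leqslant n/2}a_j^2\geqslant\frac1{16N^2}\sum_{j\geqslant N}a_j^2 .
\end{equation}
The last inequality holds because $a$ is nonincreasing and $[N,n/2]$ contains at least $n/4$ integers.

\subsection{The $\ell_1$ term}

Let $A=\sum_{j\leqslant n/2}a_{2j}\geqslant\frac12\sum_{j\geqslant2}a_j$, and suppose that $A>0$. Choose nonnegative integers $M_j\neq1$ with
\[
M_j\leqslant8na_{2j}/A,\qquad n/4\leqslant\sum_jM_j\leqslant n/2 .
\]
To see that they exist, start from $\lfloor8na_{2j}/A\rfloor$ and replace ones by zeros, which leaves a sum of at least $7n$. Then decrease the sum by one or two at a time, using $n\geqslant8$.

For each $j$ with $M=M_j\geqslant2$, create a block with $M$ chains of scale $\kappa=A/(168\,nN^{3/2})$. Each chain has two sets of its own, one for its odd links and one for its even links. The sets left over are the whole space. In each block, choose a \emph{special} chain $h^\star$ uniformly and independently. Let $\bar e$ be the average of the $(M-1)N$ vectors of the other chains in the block. To one set of the special chain, add the half-space
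\begin{equation}\label{eq:closing}
\bar e^\top\theta\geqslant\kappa+10\,(\theta_{h^\star,N}-\kappa/2).
\end{equation}

Let $\theta^\star$ lie in the span of the chain vectors, make the links of the special chains tight, and have coordinate $\kappa$ along all other chain vectors. It is feasible, and Eq.~\eqref{eq:closing} is tight. Its component in a block equals
\[
b_0(\bar e-10e_{h^\star,N})+\sum_{l=1}^Nb_l(e_{h^\star,l}-e_{h^\star,l-1}),\qquad b_0=\kappa(M-1)N,\quad b_l=10b_0+\sum_{l'\geqslant l}\theta^\star_{h^\star,l'} .
\]
So $\theta^\star$ is optimal, and only the two sets of each special chain carry multipliers. We have $b_l\leqslant10\kappa MN$, and the normals of links of equal parity are orthogonal. Hence these two multipliers have norm at most
\[
10\kappa MN^{3/2}+11\kappa MN\leqslant21\kappa MN^{3/2}\leqslant a_{2j},
\]
and the problem belongs to $\mathcal F(a)$.

The lazy oracle ignores Eq.~\eqref{eq:closing} until $e_{h^\star,N}$ is revealed. At that moment it reveals all vectors and enforces all constraints of the block. The proof of Lemma~\ref{lem:lazy} remains valid. Indeed, before that moment and on $\mathcal E$, the right-hand side of Eq.~\eqref{eq:closing} at an answer from this block is at most $-3\kappa/2$, while the ball constraint makes the left-hand side at least $-\sqrt2\kappa$.

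Until the special chain of a block is fully opened, each query to the block opens at most one link, and the lazy run does not depend on which chain is special. So the special chain of block $j$ is fully opened within the first $M_jN/4$ queries to that block with probability at most $1/4$. The blocks that receive more than $M_jN/4$ queries satisfy $\sum M_j\leqslant4t/N\leqslant n/16$, which is at most a quarter of the total. Thus the blocks where neither event occurs carry at least half of the weight in expectation, and three quarters of their vectors remain unrevealed. Again $\E F\geqslant3/8$, and Lemma~\ref{lem:lazy} applies with
\begin{equation}\label{eq:low2}
\sum_hN\kappa_h^2\geqslant\frac{nN\kappa^2}4\geqslant\frac{1}{16\cdot168^2\,nN^2}\Big(\sum_{j\geqslant2}a_j\Big)^2 .
\end{equation}

\paragraph{Conclusion.} If $N\leqslant n/4$, we use whichever construction gives the larger of Eqs.~\eqref{eq:low1} and~\eqref{eq:low2}. If $N>n/4$, then $a_N\leqslant\frac1{N-1}\sum_{j\geqslant2}a_j\leqslant\frac8n\sum_{j\geqslant2}a_j$. In that case $\sum_{j\geqslant N}a_j^2\leqslant\frac8n(\sum_{j\geqslant2}a_j)^2$, so the second construction accounts for both terms. Since $N\leqslant66t/n$, Theorem~\ref{thm:lower} follows. \qed

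\end{document}
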